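# How Much Can One Shrink and Still Estimate the Distribution? A Zero-One Law and an Exact Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributions of the usual shrinkage estimators cannot be estimated uniformly consistently. We ask how much an arbitrary estimator can improve on least squares before this must happen. We consider Gaussian regression with known variance and a growing number $k$ of regressors. The loss is quadratic, and its canonical matrix $Q$ is assumed to have largest eigenvalue $o(\tau)$, where $\tau=(\operatorname{tr}Q^{4/3})^{3/4}$. An estimator *saves* $g$ if its loss is at least $g$ below the risk of least squares.

If $g=o(\tau)$, some estimator dominates least squares, saves $g$ at the origin with probability tending to one, and has a distribution that is uniformly consistently estimable in total variation. If $g/\tau$ is bounded away from zero, then for every estimator with such a saving the minimax total variation error tends to one. For prediction loss the threshold is $\tau=k^{3/4}$.

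In an explicit range below the threshold ($k^{1/2}\ll g\ll k^{3/4}$ for prediction loss), the smallest error compatible with saving $g$ with fixed probability $p\in(0,1)$ is asymptotically $c_*p(g/\tau)^{2/3}$. The constant $c_*=0.2591\ldots$ comes from the Airy function.

## 1. INTRODUCTION

Shrinkage reduces the loss of an estimator, but it makes the error distribution depend on the unknown parameter. Leeb and Pötscher (2006a) showed that this dependence cannot be estimated away. Neither the risk of the James–Stein estimator nor the distribution of a Lasso-type or Hodges estimator can be estimated uniformly consistently. Similar results hold for post-model-selection estimators (Leeb and Pötscher, 2006b, 2008) and for further penalized estimators (Pötscher and Leeb, 2009; Pötscher and Schneider, 2009).

In these papers the estimator is given. We let it vary and ask: *what is the largest improvement on least squares that leaves the distribution estimable?*

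In fixed dimension the answer is essentially none. Uniform estimability forces the error distribution to be asymptotically free of the local parameter. The convolution theorem of Hájek (1970) then identifies its limits as least squares plus independent noise. Beran (1995a, 1997) develops this connection for the bootstrap.

In growing dimension, the scalar *loss* of a shrinkage estimator can be assessed accurately (Li, 1989; Beran, 1995b; Beran and Dümbgen, 1998; Bellec and Zhang, 2021). These results do not estimate the distribution of the error *vector*. For the James–Stein estimator that remains impossible, as we shall see.

We show that the fixed-dimensional answer nevertheless fails in high dimension. There are estimators whose entire distribution is uniformly consistently estimable, although at the origin it is asymptotically singular to every convolution with the distribution of least squares. We determine how much such estimators can save and, below that threshold, the asymptotically exact price of a given saving. The lower bounds cover all estimators, without smoothness, equivariance, or moment conditions. To our knowledge, the positive result, the threshold, and the exact bound are new.

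Section 2 states the results. Section 3 provides the general inequalities behind the lower bounds, and Section 4 concludes. Proofs are in the Appendixes.

## 2. PERFORMANCE LIMITS FOR ESTIMATORS WITH AN ESTIMABLE DISTRIBUTION

### 2.1. The Framework

Consider the model $Y=D\vartheta+u$, where $D$ has full column rank $k$ and $u$ is standard normal. The loss is quadratic with positive definite matrix $M$. Put $\theta=(D'D)^{1/2}\vartheta$ and let $X$ be its least squares estimator. The problem then takes the canonical form
$$X=\theta+Z,\qquad Z\sim N(0,I_k),\qquad \ell(v)=v'Qv,$$
with $Q=(D'D)^{-1/2}M(D'D)^{-1/2}$. Prediction loss corresponds to $Q=I_k$.

An estimator is any measurable $T=T(X,U)$, where $U$ is uniform on $[0,1]$ and independent of $X$. If the sample size exceeds $k$, the residuals can supply $U$. Let $F_\theta$ be the distribution of $T-\theta$ under $P_\theta$, and define
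$$r(T)=\inf_{\hat F}\ \sup_{\theta\in\mathbb R^k}E_\theta\|\hat F-F_\theta\|_{TV}.$$
Here $\hat F$ ranges over all data-dependent probability measures, and $\|F-G\|_{TV}=\sup_A|F(A)-G(A)|$.

Restricting $A$ to half-spaces defines $r_{\rm lin}(T)\le r(T)$. This is the error in estimating the c.d.f.s of all linear functions of $T-\theta$ simultaneously. Neither quantity is affected by passing to canonical form.

We consider sequences of such problems and suppress the index. Throughout we assume
$$h:=(q_{\max}/\tau)^{2/3}\to0,\qquad\text{where }\ \tau=(\operatorname{tr}Q^{4/3})^{3/4}\tag{1}$$
and $q_{\max}$ is the largest eigenvalue of $Q$. For $Q=I_k$ we have $\tau=k^{3/4}$, and (1) just says that $k\to\infty$.

The loss of least squares has mean $\operatorname{tr}Q\ge\tau/\sqrt h$ and standard deviation at most $\tau\sqrt{2h}$. Thus $\tau$ lies strictly between these two scales. For $g>0$, the event that $T$ saves $g$ is
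$$S(g)=\{\ell(T-\theta)\le\operatorname{tr}Q-g\}.$$
We require the saving at $\theta=0$. By translation, any other point would do.

### 2.2. A Zero-One Law

**THEOREM 2.1.** *Assume (1).*

*(i) If $g/\tau\to0$, there are estimators $T$ with $P_0(S(g))\to1$ and $r(T)\to0$ such that, eventually, $E_\theta\ell(T-\theta)<\operatorname{tr}Q$ for all $\theta$.*

*(ii) If $\liminf g/\tau>0$, every sequence of estimators with $P_0(S(g))\to1$ satisfies*
$$r(T)\to1\qquad\text{and}\qquad\liminf r_{\rm lin}(T)\ge1/2.$$

In part (i) one may take $g\gg\tau\sqrt h$. By Anderson's (1955) inequality, adding independent noise to $Z$ cannot increase the probability of a centered ellipsoid. Every convolution with $N(0,I_k)$ therefore gives $\{\ell\le\operatorname{tr}Q-g\}$ probability at most $2h\tau^2/g^2\to0$, whereas $F_0$ gives it probability tending to one. This is the singularity mentioned in the Introduction.

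For $Q=I_k$, part (ii) applies to the James–Stein estimator and to soft thresholding at a fixed positive level. Both save a fixed fraction of $k$ at the origin.

### 2.3. The Exact Price of a Saving

For $0<p<1$ and $0<g\le\operatorname{tr}Q$, let
$$\mathcal R(g,p)=\inf\{r(T):P_0(S(g))\ge p\}.$$
Let $\mathrm{Ai}$ be the Airy function. It solves $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. On $[0,\infty)$ we have $\mathrm{Ai}>0>\mathrm{Ai}'$, and both functions vanish at infinity. Put
$$\kappa=-\mathrm{Ai}'(0)/\mathrm{Ai}(0)=0.7290\ldots$$

**THEOREM 2.2.** *Assume (1) and fix $p\in(0,1)$.*

*(i) If $g/\tau\to0$ and $g/(\tau\sqrt h)\to\infty$, then*
$$\mathcal R(g,p)=(1+o(1))\,\frac{\kappa p}{\sqrt\pi}\Big(\frac{g}{2\tau}\Big)^{2/3}.\tag{2}$$
*This value is attained asymptotically by estimators that dominate least squares.*

*(ii) If $g/\tau\to\infty$ and $g\le\operatorname{tr}Q$, then $\mathcal R(g,p)\to p$.*

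For prediction loss, (2) reads $\mathcal R(g,p)\sim0.2591\ldots\,p\,g^{2/3}/\sqrt k$, valid for $k^{1/2}\ll g\ll k^{3/4}$.

### 2.4. An Estimator That Attains the Bounds

From now on we rotate coordinates and rescale the loss so that $Q$ is diagonal and $\tau=1$. Write
$$H=Q^{2/3}=\operatorname{diag}(h_i),\qquad \sigma(v)=|Hv|,\qquad y(v)=(v'Hv-\operatorname{tr}H)/\sqrt2.$$
Then $\sum h_i^2=1$, $\max h_i=h$, and $\operatorname{tr}Q^2\le h$. The variable $\sigma(Z)^2$ has mean one and variance at most $2h^2$. The variable $y(Z)$ has mean zero, variance one, and bounded fourth moment, and it is asymptotically standard normal.

Call $w:\mathbb R\to(0,1]$ a *weight function* if it is $C^2$, constant on $(-\infty,-1]$, and a constant multiple of $1/(1+x)$ for large $x$. Given $\gamma>0$, put
$$\lambda=\gamma^{2/3}/\sqrt2,\qquad\Gamma=\gamma Q^{1/3},$$
$$m(X)=\min\{1,2/\sigma(X)^2\},\qquad\omega(X)=\min\{w(\lambda y(X)),m(X)\}.$$
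Our estimator is
$$T=X-\mathbf 1\{U\le\omega(X)\}\,m(X)\,\Gamma X.\tag{3}$$
The factor $m$ serves only to obtain exact dominance. Apart from it, the amount of shrinkage is fixed, and the data determine the probability of shrinking.

To define $\hat F$, draw a fresh $\tilde Z\sim N(0,I_k)$. Return $(I-\Gamma)\tilde Z$ with probability $w(\lambda y(X)+\lambda y(\tilde Z))$, and return $\tilde Z$ otherwise. Let $\hat F$ be the conditional distribution of the result given $X$.

**PROPOSITION 2.3.** *Fix a weight function $w$. Suppose $\gamma\to0$ and $\sqrt h=o(\gamma)$. Then (3) has the following properties.*

*(i) Eventually, $E_\theta\ell(T-\theta)<\operatorname{tr}Q$ for all $\theta$.*

*(ii) $\limsup\lambda^{-1}\sup_\theta E_\theta\|\hat F-F_\theta\|_{TV}\le J(w)/\sqrt{2\pi}$, where*
$$J(w)=\sup_{x\ge0}\Big\{|w'(x)|+\sqrt{w'(x)^2+4xw(x)^2}\Big\}.$$

*(iii) If $\lambda\theta'H\theta\to0$ and $c\in(0,2)$ is fixed, then $\liminf P_\theta(S(c\gamma))\ge w(0)$.*

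By (iii), the saving is not confined to the origin. For prediction loss it holds whenever $|\theta|=O(k^{1/4})$.

**Remark 2.1** (The exponent $4/3$). Heuristically, shrinking by a small symmetric matrix $\Gamma$ saves about $2\operatorname{tr}(Q\Gamma)$ and creates a bias $-\Gamma\theta$ of unknown direction. Shrinkage must be switched off while this bias is still small. Near the origin, $|\Gamma\theta|^2$ can be estimated with standard error $(2\operatorname{tr}\Gamma^4)^{1/2}$. Maximizing the saving for given $\operatorname{tr}\Gamma^4$ leads, by Hölder's inequality, to $\tau$ and to $\Gamma\propto Q^{1/3}$.

**Remark 2.2** (Savings in probability). Expected savings would give a trivial problem in total variation. For $Q=I_k$, use the James–Stein estimator with probability $\epsilon$ and $X$ otherwise. This reduces the risk at the origin by $\epsilon(k-2)$ and has $r(T)\le\epsilon$, merely because it rarely differs from least squares.

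## 3. SOME GENERAL LOWER BOUNDS

We combine three classical devices: contiguous Gaussian mixtures, as in minimax testing (Ingster and Suslina, 2003); the integration by parts of Stein (1981); and integration by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995). Obtaining a least favorable prior from a differential equation is familiar from Bickel (1981).

Fix arbitrary estimators $T$ and $\hat F$, and put $r=\sup_\theta E_\theta\|\hat F-F_\theta\|_{TV}$. By convexity of both distances, we may assume that $\hat F$ depends on $X$ only.

For $t\ge0$ let
$$\nu=(\sqrt2\,t)^{1/2},\qquad a_i=\nu^2h_i,\qquad a=\nu^2h,$$
and assume $a\le1/4$. Under $P^t$, the $\theta_i$ are independent $N(0,a_i/(1-a_i))$, and
$$X=\theta+Z,\qquad X^*=\theta+Z^*,\qquad V=T(X,U)-\theta,$$
where $Z,Z^*$ are standard normal and $\theta,Z,Z^*,U$ are independent. We evaluate $\hat F$ at the replicate $X^*$. Three elementary facts will be used repeatedly.

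First, $X$ and $X^*$ each have density $p_t=\exp\{ty-K(t)\}$ with respect to $N(0,I_k)$, where
$$K''(t)=\sum h_i^2(1-a_i)^{-2}=1+O(a).$$
The score $\zeta=y(X^*)-K'(t)$ differs from $y(Z^*)$ by $(\theta'H\theta-E^t\theta'H\theta+2\theta'HZ^*)/\sqrt2$. Hence
$$E^t(\zeta-y(Z^*))^2=O(a).\tag{4}$$

Second, for $t>0$ the posterior residual $W$, with coordinates
$$W_i=\frac{\theta_i-a_iX_i^*}{\sqrt{a_i}}=\frac{(1-a_i)\theta_i}{\sqrt{a_i}}-\sqrt{a_i}\,Z_i^*,\tag{5}$$
is standard normal and independent of $X^*$. For each fixed $v$, the same is true of
$$\xi(v)=W'Hv/\sigma(v),\qquad\xi(0):=W_1.$$

Third, given $(\theta,X^*)$, the law of $V$ is $F_\theta$. Therefore, for bounded measurable $\Psi$,
$$\Big|E^t\Psi(\theta,X^*,V)-E^t\!\int\Psi(\theta,X^*,v)\,\hat F(dv)\Big|\le2r\sup|\Psi|.\tag{6}$$
If $0\le\Psi\le1$, the bound improves to $r$.

Thus an estimable distribution makes $\xi(V)$ nearly standard normal. Lemmas 3.1 and 3.3 show that a saving pushes $\xi(V)$ to the left.

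**LEMMA 3.1.** *Put $\Lambda=(\operatorname{tr}Q-X'QT)/(1+\sigma(T))$. For fixed $t,L>0$,*
$$r(T)\ge P^t(\Lambda\ge L)-3\Phi(-\nu L/3)-o(1),$$
$$r_{\rm lin}(T)\ge P^t(\Lambda\ge L)-\tfrac12-2\Phi(-\nu L/3)-o(1).$$

The next lemma is a chained mixture version of the two-point bound in Leeb and Pötscher (2006a, Lemma 3.2).

**LEMMA 3.2.** *There is an absolute constant $C$ such that, for every measurable $\chi:\mathbb R^k\to[0,1]$,*
$$|E^t\chi(V)-E_0\chi(T)|\le C(1+t)(r+\sqrt a).$$

Now fix $\eta\in(0,1/2)$ and smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$. Let $\chi_1$ equal one on $(-\infty,0]$ and zero on $[1,\infty)$. Let $\chi_2$ equal one on $[1-\eta/2,1+\eta/2]$ and zero outside $[1-\eta,1+\eta]$. Put
$$\chi(v)=\chi_1\big((\ell(v)-\operatorname{tr}Q+g)/\sqrt h\big)\,\chi_2(\sigma(v)).\tag{7}$$

**LEMMA 3.3.** *Let $t>0$, and let $B\ge0$ be smooth with compact support in $\mathbb R^2$. With $\chi$ as in (7), $\xi=\xi(V)$, and $B=B(\zeta,\xi)$,*
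$$E^t[\chi(V)(\partial_\xi B-\xi B)]\ge\nu\Big\{\frac{g}{2(1+\eta)}E^t[\chi(V)B]-C\sqrt h\Big\}.$$
*The constant $C$ depends only on $\chi_1$, $\chi_2$, and bounds for the support and the $C^1$ norm of $B$.*

## 4. CONCLUSION

In Gaussian regression with known variance, and under (1), improving on least squares does not in itself make a distribution inestimable. For savings achieved with probability tending to one, the boundary is $(\operatorname{tr}Q^{4/3})^{3/4}$. It is the same whether one estimates the probabilities of all events or only the c.d.f.s of all linear functions.

We have not determined the exact value of $\mathcal R(g,p)$ for $g$ of order $\tau$ or for $g=O(\tau\sqrt h)$. The positive results cover the joint c.d.f., but the lower bounds concern the two distances of Section 2.1.

## APPENDIX A: Proofs for Section 2

We write $\phi$ for the standard normal density in any dimension, and $N,N_1,N_2$ for independent standard normal variables.

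**Proof of Proposition 2.3.** Constants may depend on $w$. Note that $h=o(\lambda^3)$ and $\|\Gamma\|=\gamma\sqrt h=o(\lambda)$.

(i) We have $Q\Gamma=\gamma H^2$, $\operatorname{tr}H^2=1$, and
$$m\,\ell(\Gamma X)\le m\gamma^2\sqrt h\,\sigma(X)^2\le2\gamma^2\sqrt h.$$
The field $\omega mH^2X$ is locally Lipschitz with derivatives of polynomial growth. Gaussian integration by parts therefore gives
$$E_\theta\ell(T-\theta)-\operatorname{tr}Q\le-2\gamma E_\theta\Big[\omega m\big\{1+(H^2X)'\nabla\log(\omega m)-\gamma\sqrt h\big\}\Big].$$
Almost everywhere, $|(H^2X)'\nabla\log m|\le2h^2$. The same bound holds for $\log\omega$ where $\omega=m$. Elsewhere $\omega=w(\lambda y(X))\le2/\sigma(X)^2$, and so
$$|(H^2X)'\nabla\log\omega|\le\sqrt2\,\lambda h\,\sigma(X)^2|w'|/w\le2\sqrt2\,\lambda h\sup(|w'|/w^2)=o(1).$$
The expression in braces is thus eventually positive almost everywhere.

(ii) Put
$$x=\lambda\theta'H\theta/\sqrt2,\qquad\delta=(I-\Gamma)^{-1}\Gamma\theta,$$
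$$u(z)=\lambda y(\theta+z)=x+\lambda y(z)+\sqrt2\,\lambda\theta'Hz.$$
Uniformly in $\theta$,
$$\sigma(\theta)^2\le\sqrt2\,hx/\lambda,\qquad|\delta|=(2+o(1))\lambda\sqrt x,\qquad\lambda|\delta'H\theta|\le C\|\Gamma\|x.\tag{A.1}$$
For $x\ge1$ it follows that $\|u(Z)-x\|_{L^4}\le C\lambda\sqrt x$. Hence $P(u(Z)<x/2)\le C/x^2$, and
$$\|w(u(Z))\|_{L^2}\le C/x.\tag{A.2}$$

Let $T^0$ be (3) with $m$ replaced by one, also in the definition of $\omega$. It differs from $T$ only if $\sigma(X)^2>2$ and $U\le w(u(Z))$. If $\sigma(\theta)\le1/5$, the first event has probability $O(h^2)$. Otherwise $x\ge\lambda/(36h)$, and the second event has probability $O(h/\lambda)$ by (A.2). Both bounds are $o(\lambda)$, so it suffices to treat $T^0$.

The error of $T^0$ is $(I-\Gamma)(Z-\delta)$ when it shrinks and $Z$ otherwise. Define
$$j(z)=\phi(z)w(u(z)),\qquad\hat j(z)=\phi(z)w(u(Z)+\lambda y(z)).$$
Comparing the unshrunk parts and the shrunk parts separately gives
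$$2\|\hat F-F_\theta\|_{TV}\le\|\hat j-j\|_1+\|\hat j-j(\cdot+\delta)\|_1.\tag{A.3}$$

Fix $x_0\ge1$ and first let $x\le x_0$. We use Taylor's formula, (A.1), and $\phi(z+\delta)/\phi(z)=\exp(-\delta'z-|\delta|^2/2)$. With $w,w'$ evaluated at $x$, they give
$$\begin{aligned}
\hat j(\tilde Z)/\phi(\tilde Z)&=w+\lambda w'y(\tilde Z)+\lambda w'y(Z)+o(\lambda),\\
j(\tilde Z)/\phi(\tilde Z)&=w+\lambda w'y(\tilde Z)+o(\lambda),\\
j(\tilde Z+\delta)/\phi(\tilde Z)&=w+\lambda w'y(\tilde Z)-w\,\delta'\tilde Z+o(\lambda).
\end{aligned}$$
The remainders are in $L^1$, uniformly over $x\le x_0$. The variable $y(Z)$ is independent of $\tilde Z$, uniformly integrable, and asymptotically standard normal. The expectation of the right side of (A.3) is therefore, uniformly,
$$\lambda\sqrt{2/\pi}\,\Big\{|w'|+\sqrt{w'^2+4xw^2}\Big\}+o(\lambda).$$

Now let $x>x_0$. For every real $u$ we have $|w(u)-w(x)|\le C|u-x|/x$. This follows from the bound on $w'$ if $u\ge x/2$, and from $0<w\le1$ otherwise. Thus $E\|\hat j-j\|_1\le C\lambda/\sqrt x$. Moreover, $|w'|\le Cw$, so (A.1) and (A.2) yield
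$$\|j(\cdot+\delta)-j\|_1\le\|\delta'\nabla j\|_1\le\frac Cx\big\{|\delta|+\lambda\|\delta'H(\theta+Z)\|_{L^2}\big\}\le\frac{C\lambda}{\sqrt x}+C\|\Gamma\|.$$
The expectation of (A.3) is then at most $C\lambda/\sqrt{x_0}+o(\lambda)$. Taking $x_0$ large proves (ii).

(iii) Here $x\to0$, so $u(Z)\to0$ and $\sigma(X)\to1$ in probability. With probability tending to $w(0)$, the error is thus $(I-\Gamma)Z-\Gamma\theta$. Since $|\Gamma\theta|\to0$, its loss equals
$$\ell(Z)-(2+o(1))\gamma\,\sigma(Z)^2+o_P(q_{\max})=\operatorname{tr}Q-2\gamma+o_P(\gamma).\qquad\blacksquare$$

**LEMMA A.1.** *Let $T$ be any sequence of estimators, and fix $L,\epsilon>0$.*

*(i) $P_0(S(g),\,|\sigma(T)-1|>\epsilon,\,\Lambda<L)\to0$.*

*(ii) If $g\ge7L$ eventually, then $P_0(S(g),\,\Lambda<L)\to0$.*

*(iii) If events $G$ determined by $(X,U)$ satisfy $P_0(G,\Lambda<L)\to0$ for every $L$, then $r(T)\ge P_0(G)-o(1)$.*

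**Proof.** We have
$$2(1+\sigma(T))\Lambda=\{\operatorname{tr}Q-\ell(T)\}+\{\operatorname{tr}Q-\ell(X)\}+\ell(T-X),$$
and $\ell\ge h^{-1/2}\sigma^2$. Under $P_0$ and on $S(g)$, the right side is therefore at least
$$g-o_P(1)+h^{-1/2}(\sigma(T)-\sigma(X))^2.$$
Since $\sigma(X)\to1$ in probability, (i) follows. If $\sigma(T)\le2$ and $g\ge7L$, then $\Lambda\ge7L/6-o_P(1)$. Together with (i), this gives (ii).

For fixed $t$,
$$E_0\,p_t(X)^2=\exp\{K(2t)-2K(t)\}\to\exp(t^2).\tag{A.4}$$
Hence $P^t(\Lambda\ge L)\ge P_0(G)-(e^{t^2}-1)^{1/2}-o(1)$. Apply Lemma 3.1, let $L\to\infty$, and then let $t\to0$ to obtain (iii). $\blacksquare$

**Proof of Theorem 2.1.** For (i), apply Proposition 2.3 with $\gamma=\max(g,h^{1/4})$ and $w(0)=1$.

For (ii), choose $L>0$ with $g\ge7L$ eventually. Lemma A.1(ii) gives $P_0(\Lambda<L)\to0$. By (A.4) and the Cauchy–Schwarz inequality, $P^t(\Lambda<L)\to0$ for every fixed $t$. Apply Lemma 3.1 and let $t\to\infty$. $\blacksquare$

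**Proof of Theorem 2.2(ii).** The lower bound follows from Lemma A.1(ii) and (iii). For the upper bound, let $T=0$ with probability $p$ and $T=X$ otherwise, and take $\hat F=N(0,I_k)$. $\blacksquare$

**Proof of Theorem 2.2(i), upper bound.** On $[0,\infty)$ put
$$w_0=-\kappa\,\mathrm{Ai}/\mathrm{Ai}',\qquad s=x\,\mathrm{Ai}^2/\mathrm{Ai}'^2.$$
Since $\mathrm{Ai}'^2-x\mathrm{Ai}^2=\int_x^\infty\mathrm{Ai}^2>0$, we have $0\le s<1$. Also $w_0(0)=1$, $w_0'=-\kappa(1-s)$, and $4xw_0^2=4\kappa^2s$. Consequently $0<w_0\le1$, and
$$|w_0'|+\sqrt{w_0'^2+4xw_0^2}=2\kappa\qquad\text{for all }x\ge0.$$

For $0<\eta<1-p$ and $x\ge0$, let
$$w(x)=p\,\chi_1(\eta x)\,w_0(x)+\eta/(1+x),$$
with $\chi_1$ a fixed cutoff as in (7). Extend $w$ to a weight function. Then $w(0)=p+\eta$. The expression defining $J$ is a seminorm in $(w(x),w'(x))$, so $J(w)\le2\kappa p+O(\eta)$.

Apply Proposition 2.3 with $\gamma=(1+\eta)g/2$. The estimator eventually dominates least squares and has $P_0(S(g))\ge p$. It satisfies
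$$r(T)\le\gamma^{2/3}\{\kappa p/\sqrt\pi+O(\eta)+o(1)\}.$$
Letting $\eta\to0$ sufficiently slowly along the sequence proves the claim. $\blacksquare$

**Proof of Theorem 2.2(i), lower bound.** Put $\gamma=g/2$ and $\lambda=\gamma^{2/3}/\sqrt2$. Take any $T$ with $P_0(S(g))\ge p$ and any $\hat F$. We must show that
$$\liminf r/\lambda\ge\sqrt{2/\pi}\,\kappa p.$$
The right side is less than one, so by passing to a subsequence we may assume $r\le\lambda$.

*Step 1: The prior.* For $x>0$ define
$$\mu=\frac{\mathrm{Ai}'^2+x\mathrm{Ai}^2}{\mathrm{Ai}(0)|\mathrm{Ai}'(0)|},\qquad
\alpha=\frac{\mathrm{Ai}'^2-x\mathrm{Ai}^2}{\mathrm{Ai}'^2+x\mathrm{Ai}^2},\qquad
\beta=\frac{-2\sqrt x\,\mathrm{Ai}\,\mathrm{Ai}'}{\mathrm{Ai}'^2+x\mathrm{Ai}^2}.$$
The numerator of $\mu$ is $(\mathrm{Ai}\,\mathrm{Ai}')'$, so $\mu$ is a probability density. We have $\alpha^2+\beta^2=1$ and $\beta\ge0$. The function $\rho=\mu(1+\alpha)$ satisfies
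$$\rho'=-2\sqrt x\,\mu\beta,\qquad\rho(0)=2\kappa,\qquad\rho(\infty)=0.\tag{A.5}$$

Fix a small $\eta>0$. Let $b$ be a smooth function that vanishes outside $[\eta,2/\eta]$, equals one on $[2\eta,1/\eta]$, and is monotone on the two remaining intervals. We use $P^t$ with $t=x/\lambda$ and $x\in[\eta,2/\eta]$. All $o$-terms below are uniform in these $x$. Since $h=o(\lambda^3)$,
$$\sqrt a=o(\lambda),\qquad\nu\gamma=2\lambda\sqrt x,\qquad\nu\sqrt h=o(\lambda).\tag{A.6}$$

Take $\chi$ from (7) and write $\bar\chi(x)=E^{x/\lambda}\chi(V)$. Lemma A.1(i) and (iii), together with $r\to0$, show that $E_0\chi(T)\ge p-o(1)$. Lemma 3.2 then gives
$$\bar\chi(x)\ge p-C_0\eta-o(1)\qquad(\eta\le x\le2\eta),\tag{A.7}$$
where $C_0$ is absolute.

*Step 2: The test function.* There is a smooth, compactly supported $f\ge0$ on $\mathbb R^2$ with
$$|\partial_1f-z_1f|\le1,\qquad\bar f:=Ef(N_1,N_2)\ge\sqrt{2/\pi}-\eta.$$
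To construct it, take an odd, smooth, compactly supported $\psi$ that approximates the sign function and satisfies $0\le\psi\le1$ on $[0,\infty)$. The function $f_1(z)=\phi(z)^{-1}\int_z^\infty\psi\phi$ is nonnegative and compactly supported. It satisfies $f_1'-zf_1=-\psi$ and $Ef_1(N)=E[N\psi(N)]$. Multiply $f_1(z_1)$ by a wide $[0,1]$-valued cutoff in $z_2$.

Let $f_x(\zeta,\xi)=f(-\alpha\zeta+\beta\xi,\ \beta\zeta+\alpha\xi)$. Define the following functions of $(x,\zeta,\xi,v)$:
$$A=b\{\chi(v)\alpha f_x(\zeta,\xi)-(1-\chi(v))f(\zeta,\xi)\},\qquad B=b\,\chi(v)\beta f_x(\zeta,\xi),$$
$$\Psi=\underbrace{\lambda\mu^{-1}\partial_x(\mu A)}_{\Psi_1}+\underbrace{\zeta A-K''(t)\partial_\zeta A}_{\Psi_2}+\underbrace{\partial_\xi B-\xi B}_{\Psi_3}.$$
If $K''(t)$ is replaced by one, $\Psi_2+\Psi_3$ becomes $b$ times a convex combination of two values of $\partial_1f-z_1f$. Therefore $\sup|\Psi|\le1+o(1)$.

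We claim that
$$\int\mu(x)\,E^t\!\int\Psi(x,\zeta,\xi(v),v)\,\hat F(dv)\,dx=0.$$
Given $X^*$, the variable $\xi(v)$ is standard normal, so $\Psi_3$ contributes nothing. Let $\bar A(x,\zeta,v)=EA(x,\zeta,N,v)$. After integrating out $\xi$, the quantity $\mu\,p_t(X^*)(\Psi_1+\Psi_2)$ becomes
$$\lambda\frac{d}{dx}\Big\{\mu(x)\,p_{x/\lambda}(X^*)\,\bar A\big(x,\,y(X^*)-K'(x/\lambda),\,v\big)\Big\}.$$
For fixed $X^*$ and $v$, its integral over $x$ vanishes. Fubini's theorem proves the claim. By (6),
$$(2+o(1))\,r\ge\int\mu(x)\,E^t\Psi(x,\zeta,\xi(V),V)\,dx.\tag{A.8}$$

*Step 3: The three terms.* By (5), $\xi(V)$ is within $\sqrt a$ in $L^2$ of a variable $\xi_0$ that depends only on $(\theta,X,U)$. In $\Psi_2$, replace $\xi(V)$, $\zeta$, and $K''(t)$ by $\xi_0$, $y(Z^*)$, and $1$. By (4), the expectation changes by $O(\sqrt a)$.

Conditionally on $(\theta,X,U)$, Gaussian integration by parts in $Z^*$ gives
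$$E[y(Z^*)A]=E[\sigma(Z^*)^2\partial_\zeta A].$$
Since $E|\sigma(Z^*)^2-1|\le\sqrt2\,h$, we obtain
$$E^t\Psi_2=O(\sqrt a+h)=o(\lambda).$$

Next, uniformly over functions $G$ with given bounds on their supremum norm and Lipschitz constant,
$$E^t[G(\zeta,\xi(V))\chi(V)]=\bar\chi(x)\,EG(N_1,N_2)+o(1).\tag{A.9}$$
Indeed, use (6) to pass to $\hat F$, integrate out $\xi(v)$, and use (6) to pass back. Then replace $\zeta$ by $y(Z^*)$, which is independent of $V$ and asymptotically standard normal. The same argument applies to $1-\chi$.

By orthogonal invariance, $Ef_x(N_1,N_2)=\bar f$ for all $x$, and so $E\,\partial_xf_x(N_1,N_2)=0$. Thus (A.9) gives
$$\mu E^t\Psi_1=\lambda\bar f\{(b\rho)'\bar\chi-(b\mu)'\}+o(\lambda).$$

Finally, apply Lemma 3.3 to $f_x$. With (A.5), (A.6), and (A.9), it gives
$$\mu E^t\Psi_3\ge\frac{2\lambda\sqrt x\,\mu b\beta\bar f\bar\chi}{1+\eta}-o(\lambda)=-\frac{\lambda\bar f\,b\rho'\bar\chi}{1+\eta}-o(\lambda).$$

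*Step 4: Conclusion.* Insert these three estimates into (A.8). The term $(b\mu)'$ integrates to zero, and $\rho$ is decreasing. Using (A.7),
$$\begin{aligned}
2r/\lambda&\ge\bar f\Big\{\int b'\rho\bar\chi\,dx+\frac{\eta}{1+\eta}\int b\rho'\bar\chi\,dx\Big\}-o(1)\\
&\ge\bar f\big\{\rho(2\eta)(p-C_0\eta)-\rho(1/\eta)-\eta\rho(0)\big\}-o(1).
\end{aligned}$$
Take the limit inferior and let $\eta\to0$. By (A.5), $\liminf2r/\lambda\ge2\kappa p\sqrt{2/\pi}$, as required. $\blacksquare$

## APPENDIX B: Proofs for Section 3

**Proof of Lemma 3.1.** Since $t$ is fixed, $a\to0$. We have $E^t[W_i\theta_i]=\sqrt{a_i}$, so $W'H\theta$ has mean $\nu\operatorname{tr}Q$ and variance $O(a)$.

Given $(X,U)$, the $W_i$ are independent normal variables with means $\sqrt{a_i}(1-a_i)X_i$ and variances at most one. Hence
$$W'HT=\nu X'QT-\nu^3(QX)'HT+\tilde\sigma N,$$
where $0\le\tilde\sigma\le\sigma(T)$ and $N$ is standard normal. Both $E^t|QX|^2$ and $E^t\sigma(\theta)^2$ tend to zero. It follows that
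$$W'HV\le(1+\sigma(T))\{-\nu\Lambda+|N|+o_P(1)\},$$
and that $\sigma(V)\le1+\sigma(T)$ with probability tending to one. Therefore
$$P^t\big(W'HV<0,\ \xi(V)\le-\nu L/2\big)\ge P^t(\Lambda\ge L)-2\Phi(-\nu L/3)-o(1).$$

On the other hand, $W$ is independent of $\hat F$. The expected $\hat F$-probability of $\{v:\xi(v)\le-\nu L/2\}$ is thus $\Phi(-\nu L/2)$. That of the half-space $\{v:W'Hv<0\}$ is at most $1/2$. Comparing with the expected $F_\theta$-probabilities of these two sets proves both inequalities. $\blacksquare$

**Proof of Lemma 3.2.** Put $\hat\chi=\int\chi\,d\hat F$ and $c_s=E^s\chi(V)$ for $0\le s\le t$. Thus $c_0=E_0\chi(T)$.

Let $G:\mathbb R\to[0,1]$ be 1-Lipschitz. By (4), (6), and the independence of $Z^*$ and $V$,
$$|E^s[G(y(X^*))(\hat\chi-c_s)]|\le r+C\sqrt a.\tag{B.1}$$

Take $0\le s'<s\le t$ with $s-s'\le1$. The ratio $G=p_{s'}/(p_s+p_{s'})$ is a logistic function of $y$ and is 1-Lipschitz. Apply (B.1) at $s$ with $G$, and at $s'$ with $1-G$. The terms containing $\hat\chi$ coincide, so
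$$|c_s-c_{s'}|\ E_0\frac{p_sp_{s'}}{p_s+p_{s'}}\le2(r+C\sqrt a).$$

By Jensen's inequality, the expectation on the left is at least $1/(1+E_0[p_{s'}^2/p_s])$. Moreover,
$$E_0[p_{s'}^2/p_s]=\exp\{K(2s'-s)-2K(s')+K(s)\}\le e^2,$$
because $K''\le2$ on $(-\infty,t]$. Summing over at most $1+t$ steps completes the proof. $\blacksquare$

**Proof of Lemma 3.3.** Condition on $(X,X^*,U)$. Then $T$ and $\zeta$ are fixed, and $\theta$ has a normal density whose logarithmic gradient has coordinates $Z_i-W_i/\sqrt{a_i}$. Write $\sigma=\sigma(V)$ and $\chi=\chi(V)$. Since $Q_{ii}/\sqrt{a_i}=h_i/\nu$, the inner product of this gradient with $QV$ is
$$Z'QV-\sigma\xi/\nu.$$

Let $\mathcal D$ denote differentiation with respect to $\theta$ in the direction $QV$. Then $\mathcal DV=-QV$ and $\mathcal DW=HV/\nu$. Consequently
$$|\mathcal D\ell(V)|=2|QV|^2\le2h\sigma^2,\qquad|\mathcal D\sigma|\le h^{3/2}\sigma,$$
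$$\mathcal D\xi=\sigma/\nu-(QW)'HV/\sigma-\xi\,\mathcal D\sigma/\sigma.$$
On the support of $\chi$ we have $1/2\le\sigma\le3/2$, and on the support of $B$ the variable $\xi$ is bounded. On the intersection of these supports,
$$\mathcal D(\chi/\sigma)=O(\sqrt h),\qquad\mathcal D\xi=\sigma/\nu+O(|QW|+h^{3/2}).$$
Also $\operatorname{div}_\theta(QV)=-\operatorname{tr}Q$ and $E^t|QW|\le\sqrt h$.

The vector field $\chi B\,QV/\sigma$ is smooth and compactly supported in $\theta$. Integrating it by parts and removing the conditioning gives
$$\nu^{-1}E^t[\chi(\partial_\xi B-\xi B)]=E^t\big[\chi B\,(\operatorname{tr}Q-Z'QV)/\sigma\big]+O(\sqrt h).$$

Where $\chi>0$, we have $\sigma\le1+\eta$ and
$$2(\operatorname{tr}Q-Z'QV)\ge2\operatorname{tr}Q-\ell(V)-\ell(Z)\ge g-\sqrt h-|\ell(Z)-\operatorname{tr}Q|.$$
Since $B\ge0$ and $E|\ell(Z)-\operatorname{tr}Q|\le\sqrt{2h}$, the lemma follows. $\blacksquare$
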